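# Delay-Adaptive Control of First-Order Hyperbolic PIDEs Without the Actuator State: Sharp Gain Exponents

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how fast the best closed-loop gain of a first-order hyperbolic partial integro-differential equation (PIDE) grows with a constant input delay $D$, when $D$ is unknown, no bound on it is available, and the actuator state is not measured. The gain is taken from the initial state and square-integrable disturbances to the state and the input. The plant $P$ may also be unknown, within a known family whose coefficients are bounded in $C^1$ and which contains an exponentially unstable plant. Let $\lambda(P)$ be the open-loop growth rate and let $\mu$ be a bounded positive function on the family. We prove that one deterministic causal controller can keep the gain below $e^{(\mu(P)+o(1))D}$ for every $P$ if and only if
$$\lambda(P)\Big(\frac1{\mu(P)}+\frac1{\mu(P')}\Big)\le1\qquad\text{for all plants }P,P'\text{ of the family.}$$
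The condition is necessary even if the whole plant state is measured exactly. It is attained by a globally stabilizing switching controller that uses one noisy boundary measurement. For a single unstable plant the optimal exponent is $2\lambda$, whereas it is $\lambda$ if the delay is known or the actuator state is measured exactly.

**Keywords:** first-order hyperbolic PIDE, delay-adaptive control, output feedback, $L^2$ gain, fundamental limits

## 1 Introduction

First-order hyperbolic PIDEs describe transport with nonlocal coupling, as in heat exchangers, pipelines and traffic. A command often reaches the boundary of such a process after a poorly known delay. If the plant grows at rate $\lambda>0$, even a known delay $D$ lets a perturbation grow by the factor $e^{\lambda D}$ before a correction arrives. This paper asks how much more is lost by not knowing $D$.

Backstepping boundary control of these equations was introduced in [2]. Bernard and Krstic [3] designed an adaptive output feedback for unknown functional coefficients and a known transport time, and many extensions are collected in [4]. Known input and state delays are compensated in [5].

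Delay-adaptive predictor feedback was first developed for ODEs [6, 7]. It is global when the actuator state $v(x,t)=U(t+D(x-1))$ is measured and local when it is not. The result for an unmeasured actuator state in the recent work [8] is also local. Wang, Qi and Krstic [1], whose paper is our starting point, obtained global stability and regulation for the hyperbolic PIDE with known coefficients. Wang and Diagne [9] obtained finite-time identification and exponential regulation for hyperbolic PDE–ODE cascades. Both papers measure the plant and actuator states and assume known bounds on $D$. Measuring $v$ is a strong assumption, because a single ramp input then reveals the delay.

Other methods do without this sensor. An exponentially unstable finite-dimensional plant has a bounded delay margin under linear time-invariant control [10]. Periodic controllers cover any prescribed bounded interval of delays [11, 12], and the authors of [12] have also studied nonlinear controllers with an infinite delay margin. Fixed-time stabilization under an unknown bounded delay is achieved for nilpotent plants in [13]. A separate line of work judges an adaptive controller by its induced gain, which measures both transients and robustness [14, 15]. The exact value of a scalar problem without delay is found in [16]. We know of no earlier result that gives the optimal growth of the gain with an unknown and unbounded delay.

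The paper makes the following contributions.

(1) For any known family of coefficients that is bounded in $C^1$, we construct one boundary output feedback with finite gain for every plant of the family and every constant delay $D\ge0$ (Theorem 1). It needs neither the actuator state nor bounds on the delay.

(2) We prove matching lower bounds for all deterministic causal controllers that measure the plant state (Theorem 2). For such a family containing an exponentially unstable plant, this gives all bounded attainable gain exponents (Theorem 3). An unknown delay doubles the optimal exponent, and improving one plant of a family has an exactly known cost for the others. Theorem 2 also shows that a bound on the open-loop growth rate cannot be dropped if all gains are to be finite.

Several ingredients are borrowed. The transformation in Section 2 is that of [3], and the reduction to an integral delay equation follows [17]. Least-squares model selection is used for finite-gain control in [15]. Large probing inputs and growing disturbance budgets appear in [18, 19]. The second inequality in (21) is the "be the leader" argument of [20]. Reading a trajectory of one plant as a disturbed trajectory of another is a standard device in finite-gain adaptive control [14].

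Section 2 states the problem and treats a known delay. Section 3 presents the adaptive controller and Section 4 proves its stability. Section 5 establishes optimality. Section 6 gives an example and Section 7 concludes.

**Notation.** A signal is a locally square-integrable function on $\mathbb R$ that vanishes for $t<0$. We write $\|\phi\|$ for the $L^2$ norm of a function over its whole domain, $\|\phi\|_I$ for the norm over a time interval $I$, and $\|\phi\|_t=\|\phi\|_{(-\infty,t)}$. The shift is $(S_h\phi)(t)=\phi(t-h)$, $H$ is the unit step, and $\operatorname{Var}$ is the total variation on $\mathbb R$. Functions on $[0,1]$ are extended by zero.

## 2 Problem statement and non-adaptive controller

For $x\in(0,1)$ and $t>0$, consider
$$u_t(x,t)=u_x(x,t)+g(x)u(0,t)+\int_0^xf(x,\xi)u(\xi,t)\,d\xi+d_0(x,t),\tag{1}$$
$$u(1,t)=U(t-D)+d_1(t),\qquad y(t)=u(0,t)+d_2(t),\qquad u(\cdot,0)=u_0\in L^2(0,1).\tag{2}$$
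A *plant* is a pair $P=(f,g)$ of real $C^1$ functions, and $D\ge0$ is constant. The input $U$ vanishes for $t<0$. An initial actuator state $v_0$ reaches the plant as $v_0(t/D)$ for $0<t<D$, and we count it as part of the disturbance $d_1$.

A *controller* is a deterministic causal rule that produces $U$ from the measurements, such that the closed loop has exactly one solution on each interval $[0,t]$. It may be nonlinear, time-varying and of infinite memory. An *output feedback* measures $y$. A *plant-state feedback* measures $y$ and, without error, $u(\cdot,t)$. Neither is told $P$ or $D$, although its design may use a set known to contain $P$.

The *gain* $G(P,D)\in[0,\infty]$ of a controller is the least constant such that, for all data with $\Omega<\infty$,
$$\sup_{t\ge0}\|u(\cdot,t)\|+\|u\|+\|U\|\le G(P,D)\,\Omega,\qquad \Omega=\|u_0\|+\|d_0\|+\|d_1\|+\|d_2\|.\tag{3}$$

Following [3], set $\omega(x,t)=u(x,t)-\int_0^xq(x,\xi)u(\xi,t)\,d\xi$, where
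$$q(x,\xi)=\int_0^{1-x}\Big[f(x+r,\xi+r)-\int_{\xi+r}^{x+r}q(x+r,z)f(z,\xi+r)\,dz\Big]dr.\tag{4}$$
Successive approximation gives a continuous solution. It satisfies $q(1,\xi)=0$ and $q_x+q_\xi=\int_\xi^xq(x,z)f(z,\xi)\,dz-f$. Differentiating (4) in $\xi$ and using this identity bounds $q$ in $C^1$ in terms of $\|f\|_{C^1}$. The transformation is boundedly invertible on $L^2$ and on $L^\infty$, and it preserves both boundary values. It gives
$$\omega_t=\omega_x+\theta(x)u(0,t)+\tilde d_0,\qquad\theta(x)=g(x)+q(x,0)-\int_0^xq(x,\xi)g(\xi)\,d\xi,\tag{5}$$
where $\tilde d_0$ is the transform of $d_0$. Solutions are understood along characteristics:
$$\omega(x,t)=\omega_0(x+t)+u(1,t+x-1)+\int_0^{1-x}\big[\theta(x+r)u(0,t-r)+\tilde d_0(x+r,t-r)\big]dr.\tag{6}$$
At $x=0$ this is a uniquely solvable Volterra equation. With $\Delta\phi=\phi-\theta*\phi$ and $h=D+1$, it reads
$$\Delta y=S_hU+w,\qquad\|w\|\le C\Omega,\tag{7}$$
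where $w$ does not depend on $U$. Formula (6) also gives
$$\|u(\cdot,t)\|+\|u\|_t\le C\big(\Omega+\|y\|_t+\|U\|_{t-D}\big).\tag{8}$$
In this section the constants are independent of $D$.

The open-loop eigenvalues are the zeros of $\chi(s)=1-\int_0^1\theta(x)e^{-sx}dx$. In each right half-plane $\chi(s)=1+O(1/|s|)$, so there are finitely many zeros there. The *growth rate* is
$$\lambda(P)=\max\big(\{0\}\cup\{\operatorname{Re}s:\chi(s)=0\}\big).$$
Write $\Delta^{-1}\phi=\phi+R*\phi$, where $R=\theta+\theta*R$. We call $\gamma>0$ a *growth bound* of $P$ if $R(t)=O(e^{\gamma t})$.

The Paley–Wiener theorem [21, Chapter 2] states that a kernel in $L^1(0,\infty)$ whose Laplace transform omits the value $1$ on $\operatorname{Re}s\ge0$ has its resolvent in $L^1$. Apply it to $e^{-\gamma t}\theta$ and use $R=\theta+\theta*R$. This shows that every $\gamma>\lambda(P)$ is a growth bound. If $\lambda(P)>0$ and the zeros on $\operatorname{Re}s=\lambda(P)$ are simple, then $\lambda(P)$ is itself a growth bound. Indeed, $R-\theta$ has the transform $(1-\chi)^2/\chi=O(|s|^{-2})$, and the inversion contour can be moved past these zeros.

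For a growth bound $\gamma$, any signal $\phi$ and $\sigma\ge0$,
$$\|\phi\|_{t+\sigma}\le Ce^{\gamma\sigma}\big(\|\phi\|_t+\|\Delta\phi\|_{t+\sigma}\big).\tag{9}$$
To see this, apply $\Delta^{-1}$ and Young's inequality to $\Delta(\phi1_{(t,\infty)})$, which vanishes before $t$.

Suppose now that $\lambda=\lambda(P)>0$. Take a zero $s$ with real part $\lambda$ and put $\zeta(t)=\int_0^1e^{-sx}\omega(x,t)\,dx$. Fix a real $u_0$ with $\|u_0\|=1$ and $\zeta_0=\zeta(0)\ne0$, and set the disturbances to zero. We call the resulting solution the *test solution*. By (5), $\dot\zeta=s\zeta+e^{-s}U(t-D)$. Hence
$$\zeta(D+t)=e^{s(D+t)}\zeta_0+e^{-s}\int_0^te^{s(t-r)}U(r)\,dr,\qquad\sup_t|\zeta(t)|\le C\,G(P,D).\tag{10}$$

The next proposition is the benchmark for the adaptive problem.

**Proposition 1.** *Let $P$ be known, with $\lambda=\lambda(P)>0$ and growth bound $\gamma$. Every controller has $G(P,D)\ge ce^{\lambda D}$. If $D$ is known, or if $v$ is measured exactly in addition to $y$, some controller has $G(P,D)\le Ce^{\gamma D}$.*

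*Proof.* The lower bound is (10) at $t=0$.

If $D$ is known, $w$ can be computed causally from (7). Put $R_h=R1_{[0,h]}$ and $\kappa_h(t)=-(\theta*R_h)(t+h)$ for $0\le t\le1$. Then $\Delta(w+R_h*w)=w+S_h(\kappa_h*w)$. The predictor feedback $U=\kappa_h*w$ therefore gives $y=w+R_h*w$ and $\|y\|+\|U\|\le Ce^{\gamma h}\|w\|$. Now use (8).

If $v$ is measured, keep $U=0$ until the first integer $n$ with $\|y\|_n>0$. Then $w$ vanishes before $n-1$ and $\|y\|_n\le C\|w\|$. Apply $U_*=\|y\|_n(t-n)1_{[n,n+1]}$. The slope of $v(\cdot,n+1)$ at $x=1$ reveals $D$. Put $w'=w+S_hU_*$ and add the input $S_2(\kappa_{h+2}*w')$, which vanishes before $n+1$. The previous estimate applies with $w'$ and $h+2$. ∎

## 3 Design of a delay-adaptive output feedback

**Assumption 1.** The plant belongs to a known nonempty family $\mathcal F$ on which $\|f\|_{C^1}+\|g\|_{C^1}$ is bounded.

Let $\Theta$ be the closure in $C[0,1]$ of the kernels $\theta$ of the family. It is a compact set of uniformly Lipschitz functions, and $\Lambda=\sup_{\mathcal F}\lambda(P)$ is finite. The main design parameter is a rate $m>\Lambda$. Put $\alpha=(\Lambda+m)/2$.

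By Hurwitz's theorem, no $\vartheta\in\Theta$ has a characteristic zero with real part above $\Lambda$. Write $\Delta_\vartheta\phi=\phi-\vartheta*\phi$. The Paley–Wiener theorem, the continuity of inversion in a Banach algebra and the compactness of $\Theta$ give
$$\|e^{-\alpha\,\cdot}\Delta_\vartheta^{-1}\phi\|_t\le C_0\|e^{-\alpha\,\cdot}\phi\|_t\qquad(\vartheta\in\Theta).\tag{11}$$
In particular, (9) holds with $\gamma=\alpha$, uniformly over the family.

The controller also uses a small $\varepsilon>0$ and a long period $T$. Set $Q=e^{mT}$ and $t_k=kT$. At time $t_k$ it chooses $U_k=U1_{[t_k,t_{k+1})}$. We write $U^k=\sum_{i<k}U_i$ for the input already applied.

### 3.1 The parameter update law

At time $t_k$ choose, with any fixed rule for ties,
$$(\hat\theta_k,\hat h_k)\in\operatorname*{arg\,min}_{\vartheta\in\Theta,\ \ell\ge1}\|\Delta_\vartheta y-S_\ell U\|_{t_k}.\tag{12}$$
The cost is continuous and is independent of $\ell$ for $\ell\ge t_k$, so the minimum is attained. Put $\hat\Delta_k=\Delta_{\hat\theta_k}$ and $\hat w_k=(\hat\Delta_ky-S_{\hat h_k}U)1_{(-\infty,t_k)}$.

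### 3.2 The predictor

Define the predicted output and a candidate input by
$$\hat y_k=1_{(-\infty,t_k+\hat h_k)}\,\hat\Delta_k^{-1}\big(S_{\hat h_k}U^k+\hat w_k\big),\tag{13}$$
$$c_k(t)=-(\hat\theta_k*\hat y_k)(t+\hat h_k)\,1_{[t_k,t_k+1]}(t).\tag{14}$$
Then $\hat y_k=y$ before $t_k$, and on the whole line
$$\hat\Delta_k\hat y_k=S_{\hat h_k}(U^k+c_k)+\hat w_k.\tag{15}$$
Thus $c_k$ brings the output of the estimated model to rest at time $t_k+\hat h_k$.

### 3.3 Adaptive control design

The controller keeps a level $L_k$ and records a size $p_k$ for each input. For negative indices, $L_k$, $p_k$ and $U_k$ are zero. At time $t_k$ it computes
$$V_k=\Big(\|\hat y_k\|^2+\sum_{i<k}p_i^2\Big)^{1/2}.\tag{16}$$
If $V_k\le L_{k-1}$, it takes a **control step**:
$$L_k=L_{k-1},\qquad p_k=\|\hat y_k\|_{[t_k+\hat h_k-1,\ t_k+\hat h_k]},\qquad U_k=c_k.\tag{17}$$
Otherwise it takes a **probing step**:
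$$L_k=\max\{QL_{k-1},\|y\|_{t_k}\},\qquad p_k=\varepsilon L_k,\qquad U_k=p_k1_{[t_{k+1}-3,\ t_{k+1})}.\tag{18}$$
Step $0$ is a control step with $L_0=0$.

**Remark 1.** The pulses grow at rate $m$ until the predicted transient fits under the level. A large $m$ overtakes an unstable mode quickly, but leaves large pulses in the delay line by the time the first one is seen at the output. These two effects produce the two exponents in Theorem 1.

## 4 Global stability and gain of the closed-loop system

**Theorem 1.** *Let Assumption 1 hold and let $m>\Lambda$. Choose $\varepsilon$ small enough and then $T$ large enough, depending only on $\mathcal F$ and $m$. The closed loop of (1)–(2) and (12)–(18) is well posed. For every $P\in\mathcal F$ and every growth bound $\gamma<m$ of $P$, there is a constant $C$ such that*
$$G(P,D)\le C\exp\Big(\max\Big\{m,\frac{m\gamma}{m-\gamma}\Big\}D\Big)\qquad\text{for all }D\ge0.$$
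*If $\Omega<\infty$, there are finitely many probing steps, $U(t)\to0$ and $\|u(\cdot,t)\|\to0$. If the disturbances also vanish after a finite time, then $\sup_x|u(x,t)|\to0$.*

The proof has three parts.

- A large pulse identifies the plant and the delay once it has reached the output.
- At every step, however wrong the estimate, the prediction error grows at most at rate $m$ with the horizon.
- This bound limits each run of probing steps and eventually ends the probing.

Well-posedness is immediate. The data on $[0,t_k]$ determine the bounded function $U_k$, and (6) then determines the solution up to $t_{k+1}$.

If $w=0$, then $y$ and $U$ vanish. Otherwise we divide all signals and levels by $\|w\|$. This preserves (7) and (12)–(18), and the proof does not use the rule for ties. We therefore **assume $\|w\|=1$**.

Constants denoted by $C_0$ depend only on $\mathcal F$ and $m$. Constants denoted by $C$ may also depend on $\varepsilon$ and $T$, but not on $h$, $k$ or the data. For the finitely many constants $C_0$ below we require
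$$\varepsilon\le\tfrac12,\quad C_0\varepsilon\le\tfrac1{12},\qquad T\ge5,\quad Q\ge24,\quad e^{(m-\alpha)T}\ge\max\{2,C_0\},\quad\varepsilon Q\ge C_0.$$

### 4.1 Identification by one pulse

**Lemma 1.** *For every $k$,*
$$\|U_k\|+\operatorname{Var}U_k\le C_0p_k,\quad\|y\|_{t_k}\le L_k,\quad\sum_{i\le k}p_i^2\le L_k^2,\quad\|U^{k+1}\|\le C_0L_k,\tag{19}$$
$$L_k\le Q\max\{L_{k-1},1\}.\tag{20}$$
*Moreover,*
$$\|\hat w_k\|\le1,\qquad\sum_k\|\hat w_k\|^2_{[t_k-1,t_k]}\le1.\tag{21}$$

*Proof.* The first inequality is clear for a pulse. In a control step, $c_k$ is a truncated convolution of $\hat\theta_k$, which has uniformly bounded variation, with the last unit window of $\hat y_k$. That window has $L^1$ norm at most $p_k$, which gives the inequality.

In a control step, both $\|y\|_{t_k}^2$ and $\sum_{i\le k}p_i^2$ are at most $V_k^2\le L_k^2$. In a probing step, $\|y\|_{t_k}\le L_k$ by definition, and by induction $\sum_{i\le k}p_i^2\le(Q^{-2}+\varepsilon^2)L_k^2$. The $U_i$ have disjoint supports, so (19) follows.

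By (9) and (19),
$$\|y\|_{t_k}\le C_0e^{\alpha T}\max\{L_{k-1},1\}\le Q\max\{L_{k-1},1\},$$
which proves (20).

Let $J_k=\|\hat w_k\|^2$. The true parameters compete in (12), so $J_k\le1$. The estimate at step $k$ competes at step $k-1$, so $J_k\ge J_{k-1}+\|\hat w_k\|^2_{[t_{k-1},t_k]}$. Summing proves (21). ∎

Define the mismatch operator
$$B_k=\hat\Delta_kS_h-\Delta S_{\hat h_k},$$
and, for the index $k$ under discussion, put $\underline h=\min\{h,\hat h_k\}$. Convolutions commute, so (7) and the definition of $\hat w_k$ give
$$B_kU=\Delta\hat w_k-\hat\Delta_kw\quad\text{before }t_k,\qquad\|B_kU\|_{t_k}\le C_0.\tag{22}$$

**Lemma 2.** *There is a constant $K>1$, independent of $h$, with the following property. If $t_{j+1}+\underline h\le t_k$ and $L_j\ge K$, then*
$$|\hat h_k-h|\le1,\qquad\|B_kU_i\|\le Cp_i/L_j\quad\text{for every }i.$$

*Proof.* Let $n\le j$ be the last probing step, so that $L_n=L_j$. Put $\tau=t_{n+1}-3$. Before $\tau+3$ we have
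$$U=U^n+\varepsilon L_jH(\cdot-\tau).$$
Here $U^n$ vanishes after $\tau-2$, and $\|U^n\|\le C_0L_j/Q$. Also $\tau+3+\underline h\le t_k$.

Suppose $|\hat h_k-h|>1$, and consider $B_kU$ at the times $\tau+\underline h+r$ with $0\le r\le1$. The term with the longer delay involves only $U^n$, so its norm is at most $C_0L_j/Q$. The other term equals $\pm\varepsilon L_j\big(1-\int_0^r\vartheta\big)$ for some $\vartheta\in\Theta$. Since $\Theta$ is bounded, its norm is at least $c_0\varepsilon L_j$, with $c_0>0$ depending only on $\mathcal F$. As $\varepsilon Q$ is large, (22) gives $c_0\varepsilon L_j/2\le C_0$. This is impossible for large $K$.

Hence $|\hat h_k-h|\le1$, and $B_k$ is convolution with a measure supported in $[\underline h,\underline h+2]$. On $[\tau+\underline h,\tau+\underline h+3]$ we therefore have $B_kU=\varepsilon L_j(B_kH)(\cdot-\tau)$. By (22), $\|B_kH\|_{\underline h+3}\le C/L_j$. Since $B_kH$ is constant after $\underline h+2$, also $\|B_kH\|_{\underline h+5}\le C/L_j$.

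Each $U_i$ is supported in an interval $[a,a+3]$, so $B_kU_i=(B_kH)*dU_i$ vanishes after $a+\underline h+5$. Thus
$$\|B_kU_i\|\le\|B_kH\|_{\underline h+5}\operatorname{Var}U_i\le Cp_i/L_j.\qquad∎$$

### 4.2 The prediction error

Let $y^k=\Delta^{-1}(S_hU^k+w)$. This is the output that the true plant would produce if the input were switched off at $t_k$. It equals $y$ before $t_k+h$. Define
$$e_k=(y^k-\hat y_k)1_{(-\infty,t_k+\hat h_k)}.$$
Put $e_k^+=y^{k+1}-\hat y_k$ in a control step and $e_k^+=0$ in a probing step. Finally, set
$$\delta_k(\sigma)=\|e_k\|_{t_k+\sigma}+\|e_k^+\|_{t_k+\sigma},\qquad\delta_k=\delta_k(h+3T),\qquad N=\lceil h/T\rceil+1.$$

**Lemma 3.** *(a) For all $k\ge0$ and $\sigma\ge0$, we have $\delta_k(\sigma)\le Ce^{m\sigma}$.*

*(b) If $L_{a-1}\ge KQ^N$ and $a,\dots,b-1$ are control steps, then $\sum_{k=a}^b\delta_k^2\le Ce^{2mh}$.*

*Proof.* For $k'\in\{k,k+1\}$ put
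$$F_{k'}=B_kU^{k'}+\hat\Delta_kw-\Delta\hat w_k.$$
By (22), $F_{k'}$ vanishes before $t_k$. By (15), $\Delta\hat\Delta_ke_k=F_k$ before $t_k+\hat h_k$. In a control step, $\Delta\hat\Delta_ke_k^+=F_{k+1}$ everywhere. Two applications of (11) give
$$\delta_k(\sigma)\le Ce^{\alpha\sigma}\max_{k'}\|e^{-\alpha(\cdot-t_k)}F_{k'}\|_{[t_k,t_k+\sigma]}.\tag{23}$$
The term $\hat\Delta_kw-\Delta\hat w_k$ contributes at most $C\beta_k$ to the norm on the right, where
$$\beta_k^2=\int_{t_k-1}^\infty e^{-2\alpha(t-t_k)}w(t)^2dt+\|\hat w_k\|^2_{[t_k-1,t_k]}.$$
By (21), $\sum_k\beta_k^2\le C$.

(a) Take $j=k-1-\lceil\underline h/T\rceil$, so that $t_k-2T<t_j+\underline h\le t_k-T$. By Lemma 1, $p_i\le Q^{i-j}\max\{L_j,1\}$ for $i\ge j$.

If $L_j\ge K$, Lemma 2 gives $\|B_kU_i\|\le CQ^{i-j}$ for $i\ge j$, and $B_kU^j$ vanishes after $t_j+\underline h+2\le t_k$. If $L_j<K$, the uniform boundedness of $B_k$ on $L^2$ gives the same bound for $i\ge j$, together with $\|B_kU^j\|\le C$.

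In both cases $B_kU_i$ vanishes before $t_i+\underline h>t_k+(i-j-2)T$. The norm in (23) is therefore at most
$$C+C\sum_{0\le nT\le\sigma+2T}e^{(m-\alpha)nT}\le Ce^{(m-\alpha)\sigma}.$$
This proves (a).

(b) Put $L=L_{a-1}$. For $a\le k\le b$, take $j=k-N$. By (20), $L_j\ge K$, so Lemma 2 applies. Again $B_kU^j$ vanishes after $t_k$, and $B_kU_i$ is supported in $[t_i+h-1,t_{i+1}+h+2]$. Each time belongs to at most two of these intervals, so (23) gives
$$\delta_k^2\le Ce^{2\alpha h}(\beta_k^2+Z_j),\qquad Z_j=L_j^{-2}\sum_{i=j}^be^{-2\alpha T(i-j)}p_i^2.$$
By Lemma 1, $\sum_{i\le b}p_i^2\le L_b^2\le Q^2L^2$. Hence the $Z_j$ with $j\ge a-1$ have sum at most $C$.

For $a-N\le j<a-1$ and $j\le i\le b$, (20) gives $p_i\le L_jQ^{\min\{i-j,\,a-j\}}$. Thus $Z_j\le Ce^{2(m-\alpha)T(a-j)}$. These terms have sum at most $Ce^{2(m-\alpha)h}$, which proves (b). ∎

### 4.3 The gain estimate

Put $\nu=m\gamma/(m-\gamma)$ and $\bar\mu=\max\{m,\nu\}$. We show that
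$$\sup_kL_k\le Ce^{\bar\mu h}.\tag{24}$$
Let $E=K_1e^{mh}$. The constant $K_1$ is independent of $h$. It is chosen so that $E\ge KQ^N$ and so that the terms $Ce^{mh}$ in (26), (28) and (29) below are at most $E/12$. The constants in those three terms do not depend on $K_1$.

*Step 1: the test after a run of pulses.* If $L_{k-1}\ge E$, then $L_{k-N}\ge K$ by (20). Lemma 2 gives $|\hat h_k-h|\le1$, and so
$$V_k\le\|y^k\|_{t_k+h+1}+\Big(\sum_{i<k}p_i^2\Big)^{1/2}+\delta_k.\tag{25}$$

Suppose that $k+1,\dots,k+n$ are probing steps and that $L_{k+n}\ge E$. The pulse of step $k+n-r$ has height at most $\varepsilon Q^{-r}L_{k+n}$. It begins to affect the output $rT+4$ time units before $t_{k+n+1}+h+1$. By (11) and $e^{(m-\alpha)T}\ge2$,
$$\|y^{k+n+1}-y^{k+1}\|_{t_{k+n+1}+h+1}+\sum_{i=k+1}^{k+n}p_i\le C_0\varepsilon L_{k+n}\le\tfrac1{12}L_{k+n}.$$
With (25), (19) and Lemma 3(a), this gives
$$V_{k+n+1}\le\|y^{k+1}\|_{t_{k+n+1}+h+1}+L_k+\tfrac1{12}L_{k+n}+Ce^{mh}.\tag{26}$$

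*Step 2: the level before the first control step of level at least $E$.* In this step the constants may also depend on $K_1$, $P$ and $\gamma$. Suppose that all control steps up to and including step $i$ have level below $E$. We claim that $L_i\le Ce^{\bar\mu h}$.

If $L_{i-1}<E$, this follows from (20). Assume therefore that $L_{i-1}\ge E$, so that $i$ is a probing step. Let $k<i$ be the last index that is a control step or satisfies $L_k\le1$. Then $L_k<E$, so $i=k+n+1$ with $n\ge1$. The steps $k+1,\dots,k+n$ are probing steps with levels above $1$. Put
$$A=\max\{L_k,1\},\qquad l=\min\{h,m^{-1}\log A\},$$
so that $e^{ml}\le A\le K_1e^{ml}$. Then
$$\|y^{k+1}\|_{t_k+l}\le CA.\tag{27}$$
Indeed, if $L_k\le1$, then $l=0$ and (19) applies. If $k$ is a control step, the left side is at most $\|\hat y_k\|+\delta_k(l)\le L_k+Ce^{ml}$. Thus even a control step based on a wrong model keeps the true output of order $A$ for the time $l$.

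Since $\|\Delta y^{k+1}\|\le CA$, (9) and (27) give
$$\|y^{k+1}\|_{t_i+h+1}\le CAe^{\gamma(h-l+nT)}.$$
As $i$ is a probing step, $L_{i-1}<V_i$. The last two terms of (26) sum to at most $L_{i-1}/6$. Hence $X=L_{i-1}/A$ satisfies
$$X\le Ce^{\gamma(h-l+nT)}.$$
On the other hand, $L_{k+1}\ge A$, so $X\ge Q^{n-1}$ and $e^{nT}\le CX^{1/m}$. It follows that $X^{1-\gamma/m}\le Ce^{\gamma(h-l)}$, that is, $X\le Ce^{\nu(h-l)}$. Therefore
$$L_i\le QAX\le Ce^{ml+\nu(h-l)}\le Ce^{\bar\mu h}.$$

*Step 3: the end of probing.* If no control step has level at least $E$, Step 2 proves (24). Otherwise the first such step has the level of its predecessor, which is at most $Ce^{\bar\mu h}$. It remains to show that at most one probing step follows.

Let $k+1$ be the first later probing step. Then $k$ is a control step with $L_k\ge E$, and $L:=L_{k+1}=QL_k$ by (20). We have
$$\|y^{k+1}\|_{t_{k+2}+h+1}\le\|\hat y_k\|+\delta_k\le L_k+Ce^{mh}.$$
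Put $a=k+2$. By (26) with $n=1$,
$$V_a\le2L/Q+L/12+Ce^{mh}\le L/4.\tag{28}$$
So $a$ is a control step.

Assume that $a,\dots,b-1$ are control steps, with $b>a$. For these indices $|\hat h_r-h|\le1$, so $\hat y_r$ vanishes after $t_r+h+1$. For $a<r<b$, it follows that $y^r=e^+_{r-1}$ on $[t_r+h-2,t_r+h+1]$. Hence
$$p_r\le\delta_{r-1}+\delta_r\qquad(a<r<b).$$

For $a\le r<b$, only $U_{r+1}$ can contribute to $y^b-y^{r+1}$ before $t_{r+1}+h+1$. The contribution has norm at most $Cp_{r+1}$, and it is absent if $r+1=b$. Since $y^{r+1}=\hat y_r+e_r^+$, we obtain
$$\|y^b\|_{t_{a+1}+h+1}\le V_a+C(\delta_a+\delta_{a+1}),$$
$$\|y^b\|_{[t_r+h+1,\ t_{r+1}+h+1]}\le C(\delta_r+\delta_{r+1})\qquad(a<r<b).$$
Also $\sum_{i\le a}p_i^2\le V_a^2$. Inserting these bounds in (25) and using Lemma 3(b),
$$V_b\le2V_a+C\Big(\sum_{r=a}^b\delta_r^2\Big)^{1/2}\le L/2+Ce^{mh}\le L.\tag{29}$$
Thus $b$ is a control step. By induction there is no further probing, and (24) is proved.

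Undoing the normalization, (19) and (24) give $\|y\|+\|U\|\le Ce^{\bar\mu h}\|w\|$. The gain bound follows from (7) and (8).

### 4.4 Regulation of the distributed states

The first probing step occurs only after $y$ has become nonzero, so it makes the level positive. Each later one multiplies the level by at least $Q$. By (24) there are finitely many.

By (19) and (24), $\sum_kp_k^2<\infty$. Hence $\sup|U_k|\le C_0p_k\to0$, and the actuator state tends to zero uniformly. For $t>1$, (6) bounds $\|\omega(\cdot,t)\|$ by norms of square-integrable signals on $[t-1,t]$, so $\|u(\cdot,t)\|\to0$. If the disturbances vanish eventually, then for large $t$
$$|\omega(x,t)|\le|U(t+x-1-D)|+C\|y\|_{[t-1,t]}.$$
The right side tends to zero uniformly in $x$, and the inverse transformation gives the same conclusion for $u$. This completes the proof of Theorem 1. ∎

## 5 Optimality of the delay-adaptive controller

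The lower bounds hold for plant-state feedback, and hence also for output feedback. They do not use Assumption 1.

**Theorem 2.** *Consider any plant-state feedback and a plant $P$ with $\lambda=\lambda(P)>0$.*

*(a) There is $c>0$, depending only on $P$, such that for all $D\ge0$ and $\eta>0$,*
$$\max\{G(P,D),\,G(P,D+\eta)\}\ge c\,\eta\,e^{2\lambda D}.$$

*(b) Suppose that the same controller satisfies $4G(P',D')\le e^{\rho D'}$ for some plant $P'$ and some $D',\rho>0$. If $\lambda>\rho$, then $G(P,D)=\infty$ for all large $D$. If $\lambda<\rho$, there is $c>0$ such that for all large $D$,*
$$G(P,D)\ge c\exp\Big(\frac{\rho\lambda}{\rho-\lambda}D\Big).$$

Together with Theorem 1, this gives the main result.

**Theorem 3.** *Let Assumption 1 hold with $\Lambda>0$, and let $\mu:\mathcal F\to(0,\infty)$ be bounded. The following statements are equivalent.*

*(i) Some plant-state feedback satisfies*
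$$\limsup_{D\to\infty}\frac{\log G(P,D)}D\le\mu(P)\qquad\text{for all }P\in\mathcal F.\tag{30}$$

*(ii) For all $P,P'\in\mathcal F$,*
$$\lambda(P)\Big(\frac1{\mu(P)}+\frac1{\mu(P')}\Big)\le1.\tag{31}$$

*(iii) The number $m=\inf_{\mathcal F}\mu$ exceeds $\Lambda$, and the output feedback of Theorem 1 with this rate satisfies (30).*

### 5.1 The lower bounds

*Proof of Theorem 2(a).* The test solutions for $D$ and $D+\eta$ coincide on $[0,D]$, because no input has yet reached the plant. Their inputs therefore coincide there too. Subtracting the two instances of (10) at $t=D$ gives
$$\zeta_{D+\eta}(2D+\eta)-\zeta_D(2D)=e^{2sD}(e^{s\eta}-1)\zeta_0.$$
The claim follows from $|e^{s\eta}-1|\ge e^{\lambda\eta}-1\ge\lambda\eta$. ∎

*Proof of Theorem 2(b).* The idea is that a finite gain at $(P',D')$ limits the rate at which the controller can increase its input on any plant.

If $\lambda>\rho$, increase $\rho$ slightly, keeping it below $\lambda$, so that $\chi$ has no zero on $\operatorname{Re}s=\rho$. If $\lambda<\rho$, there is no such zero. Let $D\ge D'$ satisfy $G(P,D)<\infty$, and take the test solution of $(P,D)$. The constants below do not depend on $D$.

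The same functions $u,y,U$ solve the closed loop of $P'=(f',g')$ and $D'$, with $d_2=0$ and
$$d_0=(g-g')y+\int_0^x(f-f')(x,\xi)u(\xi,t)\,d\xi,\qquad d_1=S_DU-S_{D'}U.$$
Cut these disturbances off at time $t$. By causality and uniqueness, the solution on $[0,t]$ is unchanged. So (3) for $(P',D')$ and (8) for $(P,D)$ give
$$\|U\|_t\le C\big(1+\|y\|_t+\|U\|_{t-D}\big)+2G(P',D')\|U\|_{t-D'}.\tag{32}$$

Put $|\phi|_\rho=\|e^{-\rho\,\cdot}\phi\|$, so that $|\phi|_\rho^2=\int_0^\infty2\rho e^{-2\rho t}\|\phi\|_t^2\,dt$. Since $G(P,D)<\infty$, the norm $|U|_\rho$ is finite. So is $|y|_\rho$, because restarting (6) at time $t$ gives $\|y\|_{[t,t+1]}\le C\|u(\cdot,t)\|$. Minkowski's inequality applied to (32) yields
$$|U|_\rho\le C\big(1+|y|_\rho+e^{-\rho D}|U|_\rho\big)+\tfrac12|U|_\rho.$$
On $\operatorname{Re}s=\rho$ the function $|\chi|$ is bounded away from zero. Plancherel's theorem and (7) then give
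$$|y|_\rho\le C\big(1+e^{-\rho D}|U|_\rho\big).$$
For large $D$ these two inequalities imply $|U|_\rho\le C$. By (10) and the Cauchy–Schwarz inequality,
$$|\zeta(D+t)|\ge|\zeta_0|e^{\lambda(D+t)}-Ce^{\max\{\rho,\lambda\}t}\qquad(t\ge0).$$

If $\lambda>\rho$ and $D$ is large, the right side is unbounded in $t$. This contradicts $G(P,D)<\infty$.

If $\lambda<\rho$, choose $t$ so that the second term is half the first. Then $t=\lambda D/(\rho-\lambda)+O(1)$, which is positive for large $D$, and $|\zeta(D+t)|\ge ce^{\rho t}$. The second part of (10) gives the bound. ∎

### 5.2 The attainable exponents

*Proof of Theorem 3.* Clearly (iii) implies (i).

Assume (i). Inequality (31) is trivial if $\lambda(P)=0$, so let $\lambda=\lambda(P)>0$. Take $\rho>\max\{\mu(P'),\lambda\}$. By (30), $4G(P',D')\le e^{\rho D'}$ for large $D'$. Theorem 2(b) gives $\mu(P)\ge\rho\lambda/(\rho-\lambda)$, that is,
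$$\frac1{\mu(P)}+\frac1\rho\le\frac1\lambda.$$
Let $\rho$ decrease to $\max\{\mu(P'),\lambda\}$. Since $\mu(P)$ is finite, this maximum cannot equal $\lambda$. It therefore equals $\mu(P')$, and (ii) follows.

Assume (ii). Since some plant has $\lambda(P)>0$, we have $m>0$. Taking the supremum over $P'$ in (31) gives $\lambda(P)\big(1/\mu(P)+1/m\big)\le1$. As $\mu$ is bounded, this implies $m>\Lambda$. It also implies
$$\mu(P)\ge\max\Big\{m,\frac{m\lambda(P)}{m-\lambda(P)}\Big\}.$$
The controller of Theorem 1 does not depend on $\gamma$. Letting $\gamma$ decrease to $\lambda(P)$ in that theorem proves (iii). ∎

**Corollary 1.**

*(a) Under Assumption 1 with $\Lambda>0$, the least exponent that a plant-state or output feedback can guarantee for all plants of $\mathcal F$ is $2\Lambda$.*

*(b) Let $P$ be known, with $\lambda=\lambda(P)>0$ and simple characteristic zeros on $\operatorname{Re}s=\lambda$. One output feedback has $G(P,D)\le Ce^{2\lambda D}$ for all $D\ge0$. Every plant-state feedback has $\max\{G(P,D),G(P,D+1)\}\ge ce^{2\lambda D}$ for all $D\ge0$.*

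*(c) If one plant-state feedback has finite gain for all plants of an arbitrary family and all delays, then $\lambda$ is bounded on that family.*

*Proof.* For (a), take $\mu$ constant in Theorem 3. For (b), use Theorem 1 with $\mathcal F=\{P\}$, $\gamma=\lambda$ and $m=2\lambda$, and Theorem 2(a). Part (c) follows from Theorem 2(b). ∎

In case (b), Proposition 1 shows that the optimal gain has order $e^{\lambda D}$ when the actuator state is measured exactly. Removing that sensor squares the gain, up to constants. Knowing that the delay lies in a given interval of length one does not improve the order of the worst-case gain.

**Remark 2.** A point sensor gives the intermediate exponents. Let $P$ be known with $\lambda>0$, let the delay line start empty, and suppose that $v(\xi,t)$ is also measured exactly at one $\xi\in[0,1)$. The ramp in the proof of Proposition 1 then reveals $D$ by time $n+1+(1-\xi)D$. Replacing the extra delay $2$ in that proof by $2+(1-\xi)D$ gives $G\le Ce^{(2-\xi)\gamma D}$. The proof of Theorem 2(a) applies at $t=(1-\xi)D$ and gives the lower bound $c\eta e^{(2-\xi)\lambda D}$. The optimal exponent is therefore $(2-\xi)\lambda$.

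## 6 Example

Take $f=0$ and the constant coefficient $g=\lambda/(1-e^{-\lambda})$, with $\lambda>0$. Then $\theta=g$ and $\chi(s)=1-g\int_0^1e^{-sx}dx$. The zero $s=\lambda$ is simple. There is no other zero with $\operatorname{Re}s\ge\lambda$, because $|g\int_0^1e^{-sx}dx|<1$ at all other such points.

Let $P_1$ and $P_2$ be the plants with $\lambda=1$ and $\lambda=2$. For $\mathcal F=\{P_1,P_2\}$, condition (31) reduces to
$$\mu_2\ge4,\qquad\frac1{\mu_1}+\frac1{\mu_2}\le\frac12.$$

| Information available | Optimal exponents $(\mu_1,\mu_2)$ |
|---|---|
| Plant known, and delay known or $v$ measured exactly | $(1,2)$ |
| Plant known, delay unknown, $v$ not measured | $(2,4)$ |
| Plant and delay unknown, $v$ not measured | $\big(m,\ 2m/(m-2)\big)$ for $2<m\le4$ |

The rate $m=4$ gives the pair $(4,4)$. Lowering the first exponent to $3$ raises the second to at least $6$. The exponent $2$, which is optimal for $P_1$ alone, is incompatible with every finite exponent for $P_2$.

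## 7 Conclusion

For first-order hyperbolic PIDEs with coefficients in a known $C^1$-bounded family, global delay-adaptive stabilization with finite gain needs neither the actuator state nor bounds on the constant delay. One noisy boundary measurement suffices. If the family contains an exponentially unstable plant, the bounded attainable exponents are exactly those satisfying (31). Measuring the whole plant state does not improve them, whereas measuring the actuator state exactly halves the exponent of a known unstable plant.

The controller stores the whole record and solves a nonconvex least-squares problem, and we do not claim a rate of convergence in time. Two questions remain open: whether a controller with fading memory can attain the same exponents, and whether the $C^1$ bound can be replaced by the necessary bound on the growth rate alone.
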